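# Improved least squares estimation of a step drift in diffusion processes from dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar diffusion observed on $[0,T]$, whose drift is an arbitrary step function on a fixed grid in $[a,b]$ and a known restoring function outside it. The process starts inside a cell of the grid, and the loss is the squared error along the observed path. For any $d$-dimensional space of such step functions containing the constants, the least squares estimate is admissible if and only if $d=1$. For $d\ge2$ an explicit improved estimate is given for every $T$, with no bound on the steps. For $d\ge3$ this exact improvement can be combined with the asymptotic James–Stein gain near a chosen point of the space. For $d=2$ the largest integrated local gain compatible with it is asymptotic to $16\pi/\ln T$.

## 1. Introduction

On a filtered probability space, consider the equation
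$$
dy_t=S(y_t)\,dt+dw_t,\qquad 0\le t\le T, \tag{1.1}
$$
where $w$ is a standard Wiener process and $y_0$ is a constant. The drift $S$ is to be estimated on an interval $[a,b]$.

The sequential kernel estimates of Galtchouk and Pergamenshchikov [2] use the observations in a small cell until the time spent there reaches a threshold. This makes their noise exactly Gaussian. Pchelintsev, Perelevskiy and Makarova [1] apply to the resulting regression the shrinkage $(1-c/|Y|)Y$ of [3], which improves on a Gaussian vector $Y$ from dimension two when its mean lies in a known bounded set. Their benchmark is thus an estimate that discards what is observed after the thresholds. We ask whether the *ordinary* least squares estimate, which uses the whole path, can be improved at a fixed time *without a bound on the drift*, and from which dimension.

For an unrestricted Gaussian mean the critical dimension is three [4–7]. Stein's method has been extended to drifts that are functions of time [8, 9]. When the drift depends on the state, the design is generated by the noise, and the Gaussian integration by parts does not apply directly. The comparisons with least squares that we know in this case concern asymptotic risks, as in [10].

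We work with the step functions in which the estimates of [1] take their values. Fix $n$, put $x_k=a+k(b-a)/n$ and $B_k=(x_{k-1},x_k]$, and let
$$
S=S_\theta=S_0+\sum_{k=1}^n\theta_k\mathbf 1_{B_k},\qquad \theta\in\mathbb R^n .
$$
The following conditions hold throughout.

**H₁)** $S_0$ is a known Borel function vanishing on $(a,b]$. For some $L>1$ and $N>|a|+|b|$, we have $|S_0(x)|\le L(1+|x|)$ for all $x$, and $S_0(x)\operatorname{sign}x\le-1/L$ for $|x|\ge N$.

**H₂)** The point $y_0$ lies in the interior of a cell $B_p$.

**H₃)** $V$ is a $d$-dimensional subspace of $\mathbb R^n$ containing $\mathbf 1=(1,\dots,1)$.

For example, $V$ may be spanned by the first $d$ trigonometric functions on the grid. We do not assume that $\theta\in V$. Set
$$
A_k=\int_0^T\mathbf 1_{B_k}(y_t)\,dt,\qquad Z_k=\int_0^T\mathbf 1_{B_k}(y_t)\,dy_t,\qquad \|v\|_T^2=\sum_kA_kv_k^2 .
$$
The least squares estimate $\widehat\theta$ minimizes $\|v\|_T^2-2Z\cdot v$ over $V$. If there are several minimizers, we take the shortest. Since a cell may remain unvisited, we use the empirical risk
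$$
\mathcal R_T(\widetilde\theta,\theta)=\mathbf E_\theta\|\widetilde\theta-\theta\|_T^2=\mathbf E_\theta\int_0^T(S_{\widetilde\theta}-S_\theta)^2(y_t)\,dt ,
$$
and write $\Delta_T(\widetilde\theta,\theta)=\mathcal R_T(\widetilde\theta,\theta)-\mathcal R_T(\widehat\theta,\theta)$.

Our aim is to show that under H₁)–H₃) the critical dimension is two, for every $T>0$. The reason is that a cell with a large drift is crossed quickly. The information about $\theta_k$ is then of order $1/\theta_k$, as for a Poisson mean. For Poisson means under normalized loss, Clevenson and Zidek [11] found an improvement in dimension two, and the ratio in our correction is modelled on theirs. The main task is to control the risk for all $\theta$, including those for which a quick crossing is very unlikely.

Section 2 extracts independent crossing times from the path and proves an inequality that replaces Stein's identity. Section 3 constructs the improved estimate and proves admissibility for $d=1$. Section 4 uses sequential estimates to obtain the James–Stein gain for $d\ge3$ and the sharp constant for $d=2$. Standard facts of stochastic calculus are taken from [14].

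## 2. Passage to a crossing time model

The laws $\mathbf P_\theta$ on $[0,T]$ are equivalent, with densities $\Lambda_\theta=\exp(\theta\cdot Z-\|\theta\|_T^2/2)$ with respect to $\mathbf P_0$. Put
$$
M_k=Z_k-\theta_kA_k=\int_0^T\mathbf 1_{B_k}(y_t)\,dw_t .
$$
By the normal equations, for any random $g\in V$ and any $\theta\in\mathbb R^n$,
$$
\|\widehat\theta+g-\theta\|_T^2-\|\widehat\theta-\theta\|_T^2=2g\cdot M+\|g\|_T^2. \tag{2.1}
$$

Let $K=\{p,\dots,n\}$ and $m=|K|$. Put $z_p=y_0$, and let $z_k$ be the midpoint of $B_k$ for $k>p$. Choose $\eta>0$ so that each $[z_k-\eta,z_k+\eta]$ lies in the interior of $B_k$, and set
$$
t_0=\min\{\eta/2,\;T/(2n)\},\qquad s_*=\eta/(2t_0)\ge1 .
$$
The positive constants $c,C$ may change from line to line and do not depend on $\theta$. They depend on $T$ only through $t_0$, which is constant for $T\ge n\eta$.

We follow the path through $2m-1$ consecutive stages of two alternating kinds.

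- The *measuring stage* $k\in K$ starts at $z_k$ and lasts until the exit from $(z_k-\eta,z_k+\eta)$. Its duration is $\sigma_k$. It succeeds if the exit is at the right end and $\sigma_k\le t_0$.
- For $k<n$, the following *linking stage* starts at $z_k+\eta$. It succeeds if $z_{k+1}$ is reached within time $t_0$ and before $x_{p-1}$.

Let $\Gamma$ be the event that all stages succeed. It is determined before time $T$. On $\Gamma$ define the speeds $\xi_k=\eta/\sigma_k\ge2s_*$, $k\in K$. By the strong Markov property, the stages are independent given $\Gamma$. We write $\mathbb E$ for $\mathbf E_\theta(\,\cdot\mid\Gamma)$ and put $\lambda_k=1+|\theta_k|$.

**Lemma 1.** *The first exit time $\sigma_p$ is independent of the exit point. Its density is bounded, locally uniformly in $\theta$, and $\mathbf E_\theta\sigma_p^{-1}\le C\lambda_p$. For $k\in K$ and every real $r$,*
$$
\mathbb E(\xi_k/\lambda_k)^r\le C_r. \tag{2.2}
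$$
*If $\theta_k\ge s_*$, then with $Q_k=(\xi_k-\theta_k)^2/\xi_k$,*
$$
\mathbb E(1-\theta_k/\xi_k)\ge0,\qquad \mathbb EQ_k\ge c,\qquad \mathbb EQ_k^2\le C. \tag{2.3}
$$

*Proof.* Let $\sigma$ be the exit time of $st+w_t$ from $(-\eta,\eta)$, where $s=\theta_k$. By Girsanov's theorem,
$$
\mathbf P(\sigma\in dt,\ \text{exit at }\pm\eta)=\tfrac12e^{\pm s\eta-s^2t/2}f(t)\,dt,
$$
where $f$ is the bounded density of $\sigma$ for $s=0$. This gives the independence and the bound on the density. It also shows that the law of $\sigma$ depends only on $|s|$, so we may assume $s\ge0$.

The probability of success is nondecreasing in $s$, because the path $st+w_t$ is. Hence it is bounded below for $s\ge0$. Its logarithmic derivative is $\mathbb E(\eta-s\sigma)$, which gives the first inequality in (2.3).

The Gaussian tail bounds give
$$
\mathbf P(\eta/\sigma\ge x)\le2e^{-\eta x/8}\quad(x\ge2s),\qquad \mathbf P(\sigma>t)\le e^{-s^2t/8}\quad(t\ge2\eta/s).
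$$
These imply the bound on $\mathbf E\sigma^{-1}$ and (2.2). For $s\le1$ and $r<0$, use $\sigma\le t_0$ instead of the second bound.

On success, $Q_k=w_\sigma^2/(\eta\sigma)$. By the Cauchy–Schwarz and Burkholder inequalities, $\mathbb EQ_k^2\le C(\mathbf E\sigma^4\,\mathbf E\sigma^{-4})^{1/2}\le C$. Finally, $\mathbb EQ_k$ is positive and continuous in $s$. As $s\to\infty$, we have $s\sigma\to\eta$ in probability, so $w_\sigma/\sqrt\sigma$ is asymptotically standard normal. Fatou's lemma gives $\liminf\mathbb EQ_k\ge1/\eta$. ∎

**Proposition 1.** *Let $\varphi\ge0$ be a bounded Borel function with compact support, equal to a constant $\varphi_k$ on $[z_k-\eta,z_k+\eta]$ for each $k\in K$. For bounded $F\ge0$,*
$$
\mathbb E\Big[F(\xi)\int_0^T\varphi(y_t)\,dw_t\Big]\ge\eta\sum_{k\in K}\varphi_k\,\mathbb E\big[F(\xi)(1-\theta_k/\xi_k)\big].
$$
*If $\varphi$ vanishes on $(x_{p-1},\infty)$, the left side is zero for every bounded $F$.*

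*Proof.* Split the integral according to the stages. The part after the last stage has zero mean given the past, which also proves the last assertion. The measuring stage $k$ contributes $\varphi_k(\eta-\theta_k\sigma_k)=\eta\varphi_k(1-\theta_k/\xi_k)$.

Given $\Gamma$, the contribution of a linking stage is independent of $\xi$. By Girsanov's theorem, its conditional mean is the logarithmic derivative at $\varepsilon=0$ of the probability that this stage succeeds under the drift $S_\theta+\varepsilon\varphi$. It remains to show that this probability is nondecreasing in $\varepsilon$.

Success is an increasing event of the path, so for smooth drifts this follows from the comparison theorem. In general, mollify the two ordered drifts with the same nonnegative kernel. The laws on $[0,t_0]$ converge in total variation, because their relative entropies tend to zero by dominated convergence. ∎

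We also need to know that the risk of $\widehat\theta$ is finite.

**Lemma 2.** *For every compact $\Theta\subset\mathbb R^n$, $\ \sup_{\theta\in\Theta}\mathbf E_\theta\|\widehat\theta-\theta\|_T^4\le C_\Theta(1+T)^2$.*

*Proof.* With $0/0=0$, the estimate $\widehat\theta$ is a $\|\cdot\|_T$-projection on $V$ of the vector $(\theta_k+M_k/A_k)_k$. Hence
$$
\|\widehat\theta-\theta\|_T^2\le T|\theta|^2+\sum_kM_k^2/A_k .
$$
We claim that $\mathbf P_\theta(0<A_k\le u)\le C_\Theta u^{1/8}$. It suffices to take $u<\min(1,t_0^2)$. For $k=p$ the claim follows from $A_p\ge\min(T,\sigma_p)$ and Lemma 1.

For $k\ne p$, the hitting time of $\overline{B_k}$ is the sum of $\sigma_p$ and an independent variable, so it has a bounded density. It therefore falls in $[T-\sqrt u,T]$ with probability $O(\sqrt u)$. Now start a Wiener process at an end of $B_k$ and run it for time $\sqrt u$. By the arcsine law, the probability that it spends at most $u$ in $B_k$ or leaves $[a-1,b+1]$ is $O(u^{1/4})$. Our drifts are bounded on that interval, so Girsanov's theorem and the Cauchy–Schwarz inequality give $O(u^{1/8})$ for $y$. This proves the claim.

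Write $M_k=W(A_k)$ with a Wiener process $W$. On $\{2^{-j-1}<A_k\le2^{-j}\}$, the ratio $M_k^2/A_k$ is at most $2^{j+1}\sup_{u\le2^{-j}}W(u)^2$, whose law does not depend on $j$. Therefore
$$
\mathbf E_\theta(M_k^2/A_k)^2\le\mathbf E_\theta M_k^4+C\sum_{j\ge0}\mathbf P_\theta(0<A_k\le2^{-j})^{1/2}\le C_\Theta(1+T)^2 .\qquad∎
$$

## 3. Improved estimates

Let $d\ge2$. Some vector of $V$ is nonconstant on $\{p,\dots,n\}$ or on $\{1,\dots,p\}$. Reversing the space axis if necessary, we assume the former. Since $\mathbf 1\in V$, there are $\phi\in V$ and $i,j\in K$ with
$$
0\le\phi_k\le1\quad(k\in K),\qquad\phi_i=1,\qquad\phi_j=0 .
$$
For $0<\alpha\le1/(m+1)$ and $x\in[1,\infty)^K$, put $\ell(x)=\sum_{k\in K}x_k$ and
$$
\omega(x)=\ell(x)^{-(m+1)\alpha}\prod_{k\in K}x_k^\alpha,\qquad
\psi(x)=\omega(x)\Big(\mathbf 1+\frac{x_i\phi+x_j(\mathbf 1-\phi)}{x_i+x_j}\Big)\in V .
$$
Note that $\ell^{-1}\le\omega\le\ell^{-\alpha}$ and $|\psi|\le C\omega$, and that $\omega\le\psi_k\le2\omega$ for $k\in K$. We define
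$$
\theta^*=\widehat\theta-\rho_T\,\psi(\xi)\mathbf 1_\Gamma,\qquad
\rho_T=\frac{c_0}{(1+T)\ln^{1-\alpha}(e+T)}. \tag{3.1}
$$

**Theorem 1.** *Assume H₁)–H₃) and $d\ge2$. For every $T>0$ there are positive constants $\alpha,c_0,c_1,C_1$, the same for all $T\ge n\eta$, such that*
$$
\Delta_T(\theta^*,\theta)\le-c_1\rho_T\,e^{-C_1|\theta|^2}\qquad\text{for all }\theta\in\mathbb R^n .
$$
*In particular, $\widehat\theta$ is inadmissible.*

*Proof.* By (2.1),
$$
\Delta_T(\theta^*,\theta)=\mathbf P_\theta(\Gamma)\big\{-2\rho_T\,\mathbb E[\psi(\xi)\cdot M]+\rho_T^2\,\mathbb E\|\psi(\xi)\|_T^2\big\}. \tag{3.2}
$$
Put $\lambda=(\lambda_k)_{k\in K}$ and $\mu=\max\{1,\min_{k\in K}\theta_k\}$.

*Step 1: the linear term.* Proposition 1 with $\varphi=\mathbf 1_{B_k}$, $1\le k\le n$, gives
$$
\mathbb E[\psi(\xi)\cdot M]\ge\eta\sum_{k\in K}I_k,\qquad I_k=\mathbb E[\psi_k(\xi)(1-\theta_k/\xi_k)] .
$$
For $k\in K$ we have $\partial_k\psi_k=F_k-G_k$, where
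$$
F_k=\frac{\alpha\psi_k}{x_k}+\omega\,\frac{x_j\mathbf 1_{\{k=i\}}+x_i\mathbf 1_{\{k=j\}}}{(x_i+x_j)^2},\qquad
G_k=\frac{(m+1)\alpha\psi_k}{\ell}.
$$
Each function $F$ among $\omega,\omega^2,\psi_k,F_k,G_k$ satisfies $|\partial\ln F/\partial\ln x_l|\le3$ for all $l\in K$. Consequently
$$
J^{-1}\le\frac{F(\xi)}{F(\lambda)}\le J,\qquad J=\prod_{l\in K}\max\Big(\frac{\xi_l}{\lambda_l},\frac{\lambda_l}{\xi_l}\Big)^3. \tag{3.3}
$$
All moments of $J$ are bounded by (2.2). Until $\alpha$ is chosen below, the constants do not depend on it.

If $\theta_k\le s_*$, then $1-\theta_k/\xi_k\ge1/2$. Since $F_k\le3\omega$, we obtain
$$
I_k\ge\tfrac12\mathbb E\psi_k(\xi)\ge c\,\omega(\lambda)+cF_k(\lambda). \tag{3.4}
$$

If $\theta_k>s_*$, let $\xi'$ be $\xi$ with its $k$-th coordinate replaced by $\theta_k$. The variable $\psi_k(\xi')$ is positive and independent of $\xi_k$, so the first inequality in (2.3) gives
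$$
I_k\ge\mathbb E\big[(\psi_k(\xi)-\psi_k(\xi'))(1-\theta_k/\xi_k)\big]
=\mathbb E\Big[Q_k\int_0^1(F_k-G_k)(\xi'+u(\xi-\xi'))\,du\Big].
$$
On this segment (3.3) holds with $8J$ in place of $J$. By (2.3) and the Cauchy–Schwarz inequality,
$$
\mathbb E[Q_kJ]\le C,\qquad \mathbb E[Q_k/J]\ge(\mathbb EQ_k)^2/\mathbb E[Q_kJ]\ge c .
$$
Thus
$$
I_k\ge cF_k(\lambda)-CG_k(\lambda). \tag{3.5}
$$

Summing (3.4) and (3.5), we get
$$
\sum_{k\in K}I_k\ge\omega(\lambda)\Big\{c\alpha\sum_{k\in K}\frac1{\lambda_k}+\frac c{\lambda_i+\lambda_j}-\frac{C\alpha}{\ell(\lambda)}+c\,\#\{k\in K:\theta_k\le s_*\}\Big\}.
$$
Since $\lambda_i+\lambda_j\le\ell(\lambda)$, we can fix $\alpha$ so small that the second term absorbs the third. If some $\theta_k\le s_*$, the last term is at least $c$. Otherwise the first is at least $c\alpha/(2\mu)$. In both cases
$$
\mathbb E[\psi(\xi)\cdot M]\ge c\,\omega(\lambda)/\mu. \tag{3.6}
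$$

*Step 2: the quadratic term.* We have $\|\psi(\xi)\|_T^2\le C\omega(\xi)^2(A^++A^-)$, where $A^+=\sum_{k\ge p}A_k$ and $A^-=\sum_{k<p}A_k$. We claim that
$$
\mathbb E\|\psi(\xi)\|_T^2\le C(1+T)\,\omega(\lambda)^2\big\{\mu^{-1}+\min(1,(1+T)e^{-c\mu})\big\}. \tag{3.7}
$$
For $\mu=1$ this follows from $A^++A^-\le T$ and (3.3). Suppose now that $\mu>1$, so that $\theta_k\ge\mu$ on $K$.

Let $\chi$ equal $1$ on $(x_{p-1},b]$, equal $b+1-x$ on $(b,b+1]$, and vanish elsewhere. Apply the Itô–Tanaka formula to a primitive of $\chi$ and drop the nonnegative local time at $x_{p-1}$. This gives $\int_0^T\chi(y_t)\,dy_t\le b-a+1+T/2$. Hence, by (1.1),
$$
\mu A^+\le C(1+T)-\int_0^T\chi(y_t)\,dw_t .
$$
Proposition 1 with $F=\omega^2$, together with (2.2) and (3.3), yields
$$
\mu\,\mathbb E[\omega(\xi)^2A^+]\le C(1+T)\,\omega(\lambda)^2+\eta\sum_{k\in K}\mathbb E[\omega(\xi)^2\theta_k/\xi_k]\le C(1+T)\,\omega(\lambda)^2 .
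$$

On $\Gamma$, the time $A^-$ vanishes unless the process returns to $x_{n-1}$ after the last stage, which ends at $z_n+\eta$. Take a fixed smooth $\chi_1\ge0$ equal to $1$ on $(-\infty,b]$ and to $0$ on $[b+1,\infty)$, and put $f(x)=e^{-\mu(x-x_{n-1})}\chi_1(x)$. Then $\frac12f''+S_\theta f'$ is nonpositive on $B_n$ and at most $Ce^{-c\mu}$ on $(b,\infty)$. By Itô's formula, the probability of a return within time $T$ is at most
$$
f(z_n+\eta)+CTe^{-c\mu}\le C(1+T)e^{-c\mu}.
$$
Since $A^-\le T$, the strong Markov property completes the proof of (3.7).

*Step 3: conclusion.* We have $\omega(\lambda)\le\mu^{-\alpha}$ and
$$
\mu^{1-\alpha}\min(1,(1+T)e^{-c\mu})\le C\ln^{1-\alpha}(e+T).
$$
So (3.7) is at most $C(1+T)\ln^{1-\alpha}(e+T)\,\omega(\lambda)/\mu$. For small $c_0$, (3.2) and (3.6) now give
$$
\Delta_T(\theta^*,\theta)\le-c\rho_T\,\mathbf P_\theta(\Gamma)\,\omega(\lambda)/\mu\le-c\rho_T\,\mathbf P_\theta(\Gamma)(1+|\theta|)^{-2}.
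$$
The event $\Gamma$ is determined by time $2nt_0$, and $\mathbf P_0(\Gamma)>0$. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathbf P_\theta(\Gamma)\ge\mathbf P_0(\Gamma)^2e^{-2nt_0|\theta|^2}$. ∎

The converse uses Blyth's method [12] in the form given to it by Brown and Hwang [13]. Let $f$ be a Lipschitz function with compact support on $V$, and let $\widetilde\theta$ be any estimate. On the event where $\|\cdot\|_T$ is a norm on $V$,
$$
\int_Vf^2\Lambda_\theta\big(\|\widetilde\theta-\theta\|_T^2-\|\widehat\theta-\theta\|_T^2\big)\,d\theta
\ge-4\int_V\Lambda_\theta\sup_{v\in V,\ \|v\|_T\le1}(\partial_vf)^2\,d\theta. \tag{3.8}
$$
Indeed, projecting $\widetilde\theta$ on $V$ can only decrease the left side, so we may assume $\widetilde\theta=\widehat\theta+g$ with $g\in V$. Since $(g\cdot M)\Lambda_\theta=\partial_g\Lambda_\theta$, identity (2.1) and integration by parts turn the left side into
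$$
\int_V\Lambda_\theta\big(f^2\|g\|_T^2-4f\,\partial_gf\big)\,d\theta .
$$
Completing the square gives (3.8).

**Theorem 2.** *Assume H₁)–H₃) and $d=1$. For every $T>0$ the estimate $\widehat\theta$ is admissible.*

*Proof.* Suppose that $\Delta_T(\widetilde\theta,\theta)\le0$ for all $\theta\in V$. By the parallelogram identity, the estimate $\bar\theta=(\widetilde\theta+\widehat\theta)/2$ satisfies
$$
\Delta_T(\bar\theta,\theta)\le-\tfrac14\mathbf E_\theta\|\widetilde\theta-\widehat\theta\|_T^2,\qquad\theta\in V .
$$
Write $\theta=s\mathbf 1$. Since $\|\mathbf 1\|_T^2\ge\min(T,\sigma_p)$, Lemma 1 gives $\mathbf E_{s\mathbf 1}\|\mathbf 1\|_T^{-2}\le C(1+|s|)$.

Apply (3.8) to $\bar\theta$ with $f(s)=(1-\ln^+|s|/\ln R)^+$ and take the expectation under $\mathbf P_0$. Lemma 2 justifies the use of Fubini's theorem. We obtain
$$
\int_{-1}^1\mathbf E_{s\mathbf 1}\|\widetilde\theta-\widehat\theta\|_T^2\,ds\le C\int f'(s)^2(1+|s|)\,ds\le\frac C{\ln R}.
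$$
Let $R\to\infty$. By the equivalence of the laws, $\|\widetilde\theta-\widehat\theta\|_T=0$ almost surely under every $\mathbf P_\theta$. Hence the two risks coincide on $\mathbb R^n$. ∎

Both theorems remain true when $\theta$ is known to lie in $V$, in which case $\widehat\theta$ is the maximum likelihood estimate.

## 4. Sharp inequalities for the gain

The gain in Theorem 1 is small, but it is positive everywhere. It can therefore pay for the side effects of a much larger shrinkage near one point.

Fix $\theta^0\in V$. Let $q_k$ be the mass of $B_k$ under the invariant law for the drift $S_{\theta^0}$. Put
$$
D=\operatorname{diag}(\sqrt{q_k}),\qquad\mathcal H=DV,\qquad\theta_T(h)=\theta^0+T^{-1/2}D^{-1}h .
$$
Let $\Pi$ be the orthogonal projection on $\mathcal H$, and let $\zeta$ be a standard Gaussian vector in $\mathcal H$.

**Theorem 3.** *Assume H₁)–H₃) and $d\ge3$. There are estimates $\theta_T^*$ such that $\Delta_T(\theta_T^*,\theta)<0$ for all $T>0$ and $\theta\in\mathbb R^n$, and*
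$$
\limsup_{T\to\infty}\Delta_T(\theta^*_T,\theta_T(h))\le-(d-2)^2\,\mathbf E|h+\zeta|^{-2}\qquad\text{for every }h\in\mathcal H .
$$

The right side is the risk difference of the James–Stein estimate in the Gaussian model. At $h=0$ it equals $-(d-2)$.

**Theorem 4.** *Assume H₁)–H₃) and $d=2$. Put*
$$
\mathcal G_T=\sup_{\widetilde\theta}\int_{h\in\mathcal H,\ |h|\le\ln T}\big(-\Delta_T(\widetilde\theta,\theta_T(h))\big)\,dh,
$$
*where the supremum is over all estimates with $\Delta_T(\widetilde\theta,\cdot)\le0$ on $\mathbb R^n$. Then*
$$
\lim_{T\to\infty}\mathcal G_T\ln T=16\pi .
$$

For the proofs, fix $\varepsilon\in(0,1/2)$ and take $T\ge\max(2,n\eta)$. Constants may now also depend on $\varepsilon$ and $\theta^0$. Set
$$
\Gamma_*=\{|A_k-Tq_k|\le\varepsilon Tq_k\ \text{ for all }k\}.
$$

**Lemma 3.** *There is $r\in(0,1/4)$ such that $\mathbf P_\theta(\Gamma_*^c)\le Ce^{-cT}$ whenever $|D(\theta-\theta^0)|\le4r$.*

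*Proof.* Let $q_\theta(x)\propto\exp(2\int_0^xS_\theta)$ be the invariant density, and let $q_k(\theta)=\int_{B_k}q_\theta$. Choose $r$ so that $|q_k(\theta)-q_k|\le\varepsilon q_k/2$ on the stated set. By H₁), the function
$$
F'(x)=\frac2{q_\theta(x)}\int_{-\infty}^x\big(\mathbf 1_{B_k}(z)-q_k(\theta)\big)q_\theta(z)\,dz
$$
is bounded, uniformly in such $\theta$. Itô's formula gives
$$
A_k-Tq_k(\theta)=F(y_T)-F(y_0)-\int_0^TF'(y_t)\,dw_t .
$$
By H₁) we also have $|y_T|\le N+2\sup_{t\le T}|w_t|$. The exponential inequality for continuous martingales finishes the proof. ∎

We now use the sequential estimates of [2, 1], but only to compute a correction to $\widehat\theta$. Continue the recurrent process $y$ beyond $T$. Let $\tau_k$ be the time at which its occupation time of $B_k$ reaches $H_k=(1-\varepsilon)Tq_k$, and put
$$
Y_k=\frac1{H_k}\int_0^{\tau_k}\mathbf 1_{B_k}(y_t)\,dy_t,\qquad U=\sqrt T\,D(Y-\theta^0).
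$$
On $\Gamma_*$ all $\tau_k\le T$, so $U$ is observed.

**Proposition 2.** *If $\theta=\theta_T(h)$ with $h\in\mathbb R^n$, then $U\sim\mathcal N(h,(1-\varepsilon)^{-1}I_n)$. Let $\gamma:\mathbb R^n\to\mathcal H$ be smooth and supported in $\{|x|\le2r\sqrt T\}$, and let $g=T^{-1/2}D^{-1}\gamma(U)\mathbf 1_{\Gamma_*}$. Then for all $\theta\in\mathbb R^n$,*
$$
\Delta_T(\widehat\theta+g,\theta)\le\mathbf E_\theta\big[2\operatorname{div}\gamma(U)+(1+\varepsilon)|\gamma(U)|^2\big]+C\sup|\gamma|\;e^{-cT(1+|\theta|^2)}.
$$

*Proof.* Define
$$
M'_k(t)=\int_0^{t\wedge\tau_k}\mathbf 1_{B_k}(y_s)\,dw_s,\qquad
M''_k(t)=\int_0^{t\wedge T}\mathbf 1_{B_k}(y_s)\mathbf 1_{\{s>\tau_k\}}\,dw_s,
$$
and let $M',M''$ be their terminal values. For $u\in\mathbb R^n$, the process
$$
\exp\Big(\sqrt{-1}\,u\cdot M'(t)+\tfrac12\sum_ku_k^2\langle M'_k\rangle_t\Big)
$$
is a bounded martingale, orthogonal to every $M''_k$. Hence the variables $M'_k=H_k(Y_k-\theta_k)$ are independent $\mathcal N(0,H_k)$, which is the argument behind Knight's theorem. It also follows that $\mathbf E_\theta(M''\mid M')=0$. Gaussian integration by parts [6] then gives
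$$
\mathbf E_\theta\big[T^{-1/2}D^{-1}\gamma(U)\cdot(M'+M'')\big]=\mathbf E_\theta\operatorname{div}\gamma(U).
$$

On $\Gamma_*$ we have $M=M'+M''$ and $\|g\|_T^2\le(1+\varepsilon)|\gamma(U)|^2$. Since $\mathbf E_\theta|M'+M''|^2\le CT$, identity (2.1) gives the assertion with the remainder
$$
C\sup|\gamma|\;\mathbf P_\theta(\Gamma_*^c,\ |U|\le2r\sqrt T)^{1/2}.
$$
If $|h|\le4r\sqrt T$, apply Lemma 3. Otherwise
$$
\mathbf P_\theta(|U|\le2r\sqrt T)\le Ce^{-c|h|^2}\le Ce^{-cT(1+|\theta|^2)}.\qquad∎ \tag{4.1}
$$

*Proof of Theorem 3 and of the lower bound in Theorem 4.* For $z\in\mathcal H$, define the superharmonic function
$$
\Phi_T(z)=\begin{cases}(T^{-2}+|z|^2)^{-(d-2)/4},&d\ge3,\\[1mm]-\tfrac12\ln(T^{-1}+|z|^2),&d=2.\end{cases}
$$
It is positive for $|z|\le r$. Let $\kappa$ be smooth with $0\le\kappa\le1$, equal to $1$ on $[0,r/2]$ and to $0$ on $[r,\infty)$. With $\alpha$ from Theorem 1, put $\beta_T=(\ln T)^{\alpha/2-1}$ and
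$$
v(x)=1+\beta_T\,\kappa\Big(\frac{|x-\Pi x|}{\sqrt T}\Big)\kappa\Big(\frac{|\Pi x|}{\sqrt T}\Big)\Phi_T\Big(\frac{\Pi x}{\sqrt T}\Big),\qquad
\gamma=\frac2{1+\varepsilon}\,\Pi\nabla\ln v .
$$
If $\mathcal L$ denotes the Laplacian along $\mathcal H$, then
$$
2\operatorname{div}\gamma+(1+\varepsilon)|\gamma|^2=\frac4{1+\varepsilon}\,\frac{\mathcal Lv}v .
$$
We have $v\ge1$, and $\mathcal Lv\le0$ where $|\Pi x|\le r\sqrt T/2$. On $\{r/2\le|z|\le r\}$, the function $\Phi_T$ and its derivatives are bounded uniformly in $T$. Therefore $\mathcal Lv\le C\beta_T/T$ everywhere. Moreover, $\sup|\gamma|$ grows at most polynomially in $T$.

Put $\Psi_T(x)=-4(\mathcal Lv/v)(x)\mathbf 1_{\{|x|\le1/\varepsilon\}}$. Proposition 2 and (4.1) show that, for large $T$ and all $\theta$,
$$
\Delta_T(\widehat\theta+g,\theta)\le-\frac{\mathbf E_\theta\Psi_T(U)}{1+\varepsilon}+\frac{C\beta_T}T\,e^{-C_1|\theta|^2}, \tag{4.2}
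$$
with $C_1$ from Theorem 1. Define
$$
\theta_T^*=\varepsilon\theta^*+(1-\varepsilon)(\widehat\theta+g).
$$
The risk is convex and $\beta_T/T=o(\rho_T)$, so Theorem 1 absorbs the last term in (4.2). Thus, for $T\ge T_\varepsilon$ and all $\theta$,
$$
\Delta_T(\theta_T^*,\theta)<-\frac{1-\varepsilon}{1+\varepsilon}\,\mathbf E_\theta\Psi_T(U)\le0. \tag{4.3}
$$

It remains to bound $\Psi_T$ on $\{|x|\le1/\varepsilon\}$, where $v\to\infty$ uniformly. For $d\ge3$, differentiation gives
$$
-\frac{4\mathcal Lv}{v-1}\ge\frac{(d-2)^2}{T^{-1}+|\Pi x|^2}.
$$
For $d=2$ we have $-\mathcal Lv=2\beta_T(1+|\Pi x|^2)^{-2}$ and $v\le1+\frac12\beta_T\ln T$, with $\beta_T\ln T\to\infty$. After increasing $T_\varepsilon$, we obtain on this ball
$$
\Psi_T(x)\ge(1-\varepsilon)\begin{cases}(d-2)^2(\varepsilon+|\Pi x|^2)^{-1},&d\ge3,\\[1mm]16(\ln T)^{-1}(1+|\Pi x|^2)^{-2},&d=2.\end{cases}
$$

Now let $\varepsilon=\varepsilon_T\to0$ so slowly that $T\ge T_{\varepsilon_T}$ for all large $T$. For the remaining $T$, take $\theta^*_T=\theta^*$. Inequality (4.3) and Fatou's lemma prove Theorem 3. For $d=2$ they give
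$$
\liminf_{T\to\infty}\mathcal G_T\ln T\ge16\int_{\mathcal H}\mathbf E(1+|h+\zeta|^2)^{-2}\,dh=16\pi .\qquad∎
$$

*Proof of the upper bound in Theorem 4.* Fix $\varepsilon$ again, and suppose that $\Delta_T(\widetilde\theta,\cdot)\le0$. Use the coordinates $h\in\mathcal H$ on $V$ and put
$$
f(h)=\min\Big\{1,\ \frac{\ln^+(r\sqrt T/|h|)}{\ln(r\sqrt T/\ln T)}\Big\}.
$$
For large $T$, the function $f$ equals $1$ on $\{|h|\le\ln T\}$, vanishes for $|h|\ge r\sqrt T$, and satisfies
$$
\int_{\mathcal H}|\nabla f|^2\,dh=\frac{2\pi}{\ln(r\sqrt T/\ln T)}=\frac{4\pi+o(1)}{\ln T}.
$$

On $\Gamma_*$, the supremum in (3.8) is at most $|\nabla f|^2/(1-\varepsilon)$. On $\Gamma_*^c$, the reduction in loss is at most $\|\widehat\theta-\theta\|_T^2$. By Lemmas 2 and 3, the expectation of this variable over $\Gamma_*^c$ is at most $CTe^{-cT}$ on the support of $f$. Taking expectations in (3.8) on $\Gamma_*$, we get
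$$
\int_{\mathcal H}f(h)^2\big(-\Delta_T(\widetilde\theta,\theta_T(h))\big)\,dh\le\frac{16\pi+o(1)}{(1-\varepsilon)\ln T}+CT^2e^{-cT}.
$$
The integrand is nonnegative, and the bound does not depend on $\widetilde\theta$. Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
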